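# Topological Interference Management Has No Computable Constant-Gap Capacity Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goal of topological interference management in wireless networks is to find capacity within a gap that may depend on the topology but not on the SNR. We show that no algorithm meets this goal for all topologies. The setting is the $K$-user Gaussian interference channel with single antennas, constant channel coefficients, and no channel state information at the transmitters (CSIT) beyond the topology.

From each Turing machine we construct a topology. If the machine halts, linear schemes achieve $\frac13\log(1+\mathrm{SNR}/64)$ per user, within 2.6 bits of the outer bound $\frac13\log(1+3\,\mathrm{SNR})$. If it does not halt, the capacity per user falls below this bound by an amount that tends to infinity with the SNR. This converse covers arbitrary codes, and holds even if only the phases of the interfering links are unknown. Hence every computable outer bound on symmetric or sum capacity is loose by an unbounded number of bits on some fixed topology.

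We also give an explicit topology whose degrees of freedom (DoF) meet the index coding bound, but whose capacity is not $\mathrm{DoF}\cdot\log\mathrm{SNR}+O(1)$. Whether the DoF themselves are computable remains open.

## 1 Introduction

Exact capacity is known for few wireless networks. Much of network information theory therefore seeks inner and outer bounds whose difference does not grow with the SNR. This approach has succeeded for the two-user interference channel [2], for single-message relay networks [3], and for $K$-user channels with sufficiently weak interference [4]. The gap is allowed to grow with the size of the network.

### 1.1 Constant Gaps in Topological Interference Management

Jafar [1] set this goal for networks whose transmitters know only which links are significant. He bounded their DoF by the capacity of an index coding problem. He also showed that a linear scheme of finite block length that meets this bound determines capacity within a constant gap. This settles several classes of networks, including all those whose symmetric DoF is $1/2$, or "half the cake."

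One might hope that better bounds will eventually give a constant gap for every topology. We show that no computable family of bounds can do so. The obstruction already appears at a third of the cake.

#### 1.1.1 Example

A topology can force its precoding matrices to satisfy prescribed equations. Consider
$$tu=2ut,\qquad t,u\text{ invertible}.\tag{1}$$
Let $u$ be the $N\times N$ cyclic shift and $t=\mathrm{diag}(2,4,\dots,2^N)$. Then (1) holds up to an error of rank one. Discarding this error costs only a fraction $O(1/N)$ of the DoF. However, $t$ is badly conditioned, and this costs a growing number of bits. Taking determinants in (1) suggests that the two losses cannot both stay bounded. We prove this for arbitrary codes.

Thus a constant gap constrains the conditioning of a solution as well as its rank. Our main construction amplifies this constraint until it forces certain signal spaces to be nearly orthogonal. Questions about nearly orthogonal subspaces of unrestricted dimension are undecidable, by the theorem MIP\* = RE [5].

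#### 1.1.2 Significance and Relationship to Prior Work

Exact feasibility is undecidable in network coding [6], as are related representation problems [7] and a strict threshold problem in index coding [8]. These results leave approximation open.

The closest earlier result is the uncomputability of the capacity of Gaussian networks with known gains [9], which extends to single-message relay networks. Uncomputability of the exact value does not exclude a constant gap, since those same relay networks have one [3]. Here the permitted error is any computable function of the topology, however large. This requires one fixed network on which the error diverges with the SNR. We know of no earlier result of this kind for Gaussian networks.

Several ideas are borrowed.

- The converse uses entropic sumset inequalities [10], an analysis at a typical scale inspired by Hochman [11], and a Hermite expansion of the kind used in the entropic central limit theorem [12].
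- Equations are encoded by the classical von Staudt construction (see [13]).
- The amplification alternates powering with degree reduction, as in Dinur [14] and Mendel and Naor [15]. It is measured by the S-divergence [16].

The new steps are a converse that turns a bounded gap into an exact solution with finite determinants, and a finite system of equations that is a fixed point of the amplification.

## 2 Problem Statement

**Channel:** There are $K$ users, each with one message, one transmitter and one receiver. A topology is a matrix $\mathcal T=[t_{ij}]\in\{0,1\}^{K\times K}$ with unit diagonal. User $i$ *hears* user $j\ne i$ if $t_{ij}=1$. In each channel use,
$$y_i=\sum_{j:\,t_{ij}=1}h_{ij}x_j+z_i .$$
All symbols are complex. Each input has average power at most $1$, and $z_i$ is white Gaussian noise of variance $1/\mathrm{SNR}$.

**Channel state information:** The coefficients are constant in time, with $|h_{ii}|\ge1$. Everyone knows $\mathcal T$, and receiver $i$ knows $h_{ii}$. The transmitters know nothing more.

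**Achievable rates:** A rate tuple is achievable if the error probability, maximized over the admissible coefficients, can be made to vanish. We write $C_{\rm sym}$ and $C_\Sigma$ for the symmetric and sum capacities. Logarithms are natural.

*Remark:* Our inner bounds hold for arbitrary interfering coefficients. Our outer bounds hold even if $h_{ii}=1$, all interfering coefficients have modulus $1$, and the receivers know their phases. The results therefore hold for every model between these two. They also extend to the "original network" of [1], which has additional weak links of total power below the noise floor. There one replaces SNR by SNR$/2$ in the inner bounds.

## 3 Rates Achievable through Linear Schemes

Consider a block of $3N$ channel uses. Suppose precoders $V_j\in\mathbb C^{3N\times N}$ and combiners $U_i\in\mathbb C^{N\times3N}$ satisfy
$$U_iV_i=I,\qquad \|U_i\|\,\|V_i\|\le\beta,\qquad \operatorname{rank}(U_iV_j)\le\epsilon N\ \text{ whenever $i$ hears $j$}.$$

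Transmitter $j$ restricts its symbols to the common kernel of the matrices $U_iV_j$, over all $i$ that hear it. This kernel has dimension at least $(1-K\epsilon)N$. Along an orthonormal basis of it, the transmitter sends independent Gaussian codewords of power $\|V_j\|^{-2}$. Its transmit covariance is then at most $I$.

After applying $U_i$, receiver $i$ sees no interference, and its noise covariance is at most $\|U_i\|^2/\mathrm{SNR}$. Hence
$$C_{\rm sym}\ \ge\ \frac{1-K\epsilon}{3}\,\log\Big(1+\frac{\mathrm{SNR}}{\beta^2}\Big).\tag{2}$$
The rank error $\epsilon$ controls the DoF, and the conditioning $\beta$ controls the gap.

## 4 Results

Background is collected in Appendix A, and the proofs are in Appendix B.

### 4.1 When Can Everyone Get a Third of the Cake within a Constant Gap?

**Theorem 4.1.** *There is an algorithm that maps each Turing machine $M$ to a topology $\mathcal T_M$, with $K=K(M)$ users, having the following properties.*

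1. *If $M$ halts on the empty input, then at every SNR*
$$\tfrac13\log(1+\mathrm{SNR}/64)\ \le\ C_{\rm sym}\ \le\ C_\Sigma/K\ \le\ \tfrac13\log(1+3\,\mathrm{SNR}).$$
2. *If $M$ does not halt, then*
$$\tfrac13\log\mathrm{SNR}-C_\Sigma/K\to\infty\quad\text{as }\mathrm{SNR}\to\infty .$$

A *computable outer bound* is an algorithm that takes a topology and a positive integer SNR and returns a rational number $\overline C\ge C_{\rm sym}$. Its running time is unrestricted.

**Corollary 4.2.** *For every computable outer bound there is a fixed topology on which $\overline C-C_{\rm sym}\to\infty$ as $\mathrm{SNR}\to\infty$. In particular, no algorithm approximates $C_{\rm sym}$, for all topologies and SNRs, within a gap that is a computable function of the topology. The same holds for $C_\Sigma$.*

The corollary restricts neither the form of the approximation nor the coding schemes behind it. Theorem 4.1 follows at once from Theorems 4.3 and 4.5 below.

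### 4.2 Topological Interference Management as a System of Equations

**System:** A system $\mathcal E$ is a finite list of equations $z'=z-yx$ in noncommuting variables, two of which are the constants $0$ and $1$. Any finite list of polynomial equations with integer coefficients takes this form once its intermediate results are named.

**Approximate solution:** An $(r,\epsilon)$-solution assigns to the variables $N\times N$ matrices of norm at most $r$, for some $N$. The constants take their true values, and the two sides of each equation differ by rank at most $\epsilon N$.

**Log-integrable solution:** This is an exact solution in operators $g$ that are affiliated with an ultraproduct of matrix algebras and satisfy $\tau(\log^+|g|)<\infty$ (Appendix A). Informally, these are limits of large matrices that may be unbounded but have finite normalized determinants.

**Theorem 4.3.** *From a system $\mathcal E$ one can compute a topology with $C_\Sigma/K\le\frac13\log(1+3\,\mathrm{SNR})$ and the following properties.*

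1. *If $\mathcal E$ has an $(r,\epsilon)$-solution, then $C_{\rm sym}\ge\frac{1-K\epsilon}{3}\log\big(1+\mathrm{SNR}/(64r^6)\big)$.*
2. *If $\mathcal E$ has no log-integrable solution, then $\frac13\log\mathrm{SNR}-C_\Sigma/K\to\infty$.*

Part 2 assumes nothing about the codes. It says that any sequence of codes within a constant gap of the outer bound contains an exact linear structure in the limit.

### 4.3 DoF without a Constant Gap

**Theorem 4.4.** *The topology obtained from (1) has symmetric DoF $1/3$. This value equals its symmetric index coding capacity and is approached by linear schemes. Nevertheless, $\frac13\log\mathrm{SNR}-C_{\rm sym}\to\infty$.*

So the finite block length hypothesis in the constant-gap theorem of [1] cannot be dropped.

### 4.4 Equations That Force Orthogonality

**Theorem 4.5.** *From a Turing machine $M$ one can compute a system $\mathcal E_M$ with the following properties. If $M$ halts, then $\mathcal E_M$ has a $(1,\epsilon)$-solution for every $\epsilon>0$. Otherwise it has no log-integrable solution.*

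The difficulty is that MIP\* = RE concerns *orthogonal* projections. Our equations contain no adjoints, and their solutions may be oblique.

We measure how far a tuple of operators is from unitary, after the best change of coordinates, by a distortion $\Phi$. Let $\rho$ be the tuple of reflections defined by the projections. We construct a polynomial map $\mathcal Z(u,\rho)$ that preserves unitarity and satisfies $\Phi(\mathcal Z(u,\rho))>\Phi(u)$ unless $\Phi(\rho)$ is small. The system then requires $\mathcal Z(u,\rho)$ to be similar to a direct sum of copies of $u$. Log-integrability makes $\Phi(u)$ finite, so $\Phi(\rho)$ must be small.

## 5 Discussion

Constant-gap results in topological interference management must be confined to restricted classes of topologies. The networks constructed here are very large, and they do not speak to cellular or other geometric classes.

Three questions remain. First, the proof gives no rate at which the gap diverges, and in particular does not show that the DoF are uncomputable. Second, the converse uses a continuum of unknown phases, so it does not cover perfect CSIT. Third, conditioning has no direct analogue over finite fields, so we draw no conclusion about wired networks or about the computability of index coding capacity.

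# Appendix

## A Log-Integrable Operators and Nonlocal Games

Throughout, $\tau$ denotes a normalized trace, and $\|X\|_2^2=\tau(X^*X)$.

**Ultraproducts:** A matrix ultraproduct $\mathcal N$ consists of norm-bounded sequences of square matrices, modulo those whose $2$-norm tends to zero along a free ultrafilter. It is a finite von Neumann algebra with faithful trace $\tau$. Matrix algebras over $\mathcal N$ are again matrix ultraproducts. So are the corners $q\mathcal Nq$, for nonzero projections $q$.

**Determinants:** The closed, densely defined operators affiliated with $\mathcal N$ form a $*$-algebra, in which the usual rules for polar decomposition and operator order hold. We use the following fact [17, Section 2]. The operators with $\tau(\log^+|g|)<\infty$ form a $*$-subalgebra $\mathcal A$, and the Fuglede–Kadison determinant
$$\operatorname{Det}g=\exp\tau(\log|g|)\in[0,\infty)$$
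is multiplicative on $\mathcal A$. A log-integrable solution is a solution in some such $\mathcal A$.

**Games:** A nonlocal game has finitely many questions $x$ and answers $a$. Call $(x,a,y,b)$ *forbidden* if the question pair $(x,y)$ has positive probability and the answers $(a,b)$ are rejected.

**Theorem A.1** ([5]; see also [18, Theorem 3.2]). *From a Turing machine $M$ one can compute a game with the following properties.*

*If $M$ halts, there are finite-dimensional orthogonal projections $E_{x,a}$ such that*
$$\sum_aE_{x,a}=1,\qquad E_{x,a}^2=E_{x,a},\qquad E_{x,a}E_{y,b}=0\ \text{ for forbidden }(x,a,y,b).\tag{3}$$
*If $M$ does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.*

## B Proofs

### B.1 Proof of Theorem 4.3

#### Construction

For each variable $x$, add to $\mathcal E$ the equations $0=x-1\cdot x$ and $0=x-x\cdot1$. We define *points*, triples of points called *frames*, and *incidences* of the form "$a$ is on $bc$." There are points $A_x,B_x,C_x$ for each variable, and a point $G$ for each equation.

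| Point | Intended column | Frames | Incidences |
|---|---|---|---|
| $O_1,O_2,O_3$ | unit columns | $(O_1,O_2,O_3)$ | |
| $A_x$ | $(1,x,0)$ | $(A_x,O_2,O_3)$ | $A_x$ on $O_1O_2$ |
| $B_x$ | $(0,1,x)$ | $(O_1,B_x,O_3)$ | $B_x$ on $O_2O_3$ |
| $C_x$ | $(1,0,x)$ | $(C_x,O_2,O_3)$ | $C_x$ on $O_1O_3$ |
| $G$, for $z'=z-yx$ | $(1,x,z)$ | $(G,O_2,O_3)$, $(G,B_y,O_3)$ | $G$ on $A_xO_3$, $G$ on $C_zO_2$, $C_{z'}$ on $GB_y$ |

Add the frames $(O_1,A_1,O_3)$ and $(O_1,O_2,B_1)$, and the incidence "$C_0$ on $O_1O_2$."

For each frame and each of its points $a$, create two users labeled $a$, called *twins*. Let $b,c$ be the other two points of that frame. The twins hear exactly those users, in any frame, whose label is $b$, $c$, or a point declared to be on $bc$.

A *triple* consists of three users of one frame with distinct labels. These users hear one another. If all gains are $1$ and the other users are removed, their three receivers are statistically equivalent. Their sum rate is therefore at most $\log(1+3\,\mathrm{SNR})$. The users can be partitioned into triples, which proves the outer bound.

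#### Part 1

Give each user the intended block column of its label as its precoder. This has norm at most $2r$.

The three columns of a frame form a block unitriangular matrix $I+T$, with $\|T\|\le2r$, $\|T^2\|\le r^2$ and $T^3=0$. Since $r\ge1$, its inverse has norm at most $4r^2$. Use the block rows of this inverse as the combiners of the frame.

Every incidence holds exactly, except possibly "$C_{z'}$ on $GB_y$." There the leakage $U_iV_j$ equals $z'-z+yx$, which has rank at most $\epsilon N$. Now apply (2) with $\beta=8r^3$.

#### Part 2: Notation

Suppose that $\frac13\log\mathrm{SNR}-C_\Sigma/K$ is bounded above along a sequence $\mathrm{SNR}\to\infty$. We construct a log-integrable solution.

At each SNR, choose a code within $1$ of the sum capacity, long and reliable enough that the Fano terms are at most $1$ per channel use. View its codewords as vectors in $\mathbb R^n$. Scale them so that $\mathbb E|X_i|^2\le n$ and the noise is $e^{-\ell_0}Z$, where $Z$ is standard Gaussian and $\ell_0=\frac12\log\mathrm{SNR}$. The rates per real dimension satisfy
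$$\sum_ir_i\ge\tfrac K3\,\ell_0-O(1).\tag{4}$$
All $O(1)$ terms below are uniform in the SNR, the block length, and the phases and scales that appear.

For finitely supported random vectors, define
$$I_\ell(A)=\tfrac1nI(A;A+e^{-\ell}Z),\qquad H(A)=I_{\ell_0}(A),\qquad\delta(A|B)=H(A+B)-H(B).$$
The two arguments of $\delta$ are always taken to be independent, even if the same letter occurs in both. Thus $n\,\delta(A|B)=I(A;A+B+e^{-\ell_0}Z)$. A tilde denotes an independent copy.

Let $\varphi=\mathbb E[Z\mid e^{\ell}A+Z]$, and put
$$\Sigma_\ell(A)=I-\mathbb E[\varphi\varphi^T],\qquad s_\ell(A)=\tau(\Sigma_\ell(A)).$$
Then $e^{-2\ell}\Sigma_\ell(A)$ is the error covariance in estimating $A$ from $A+e^{-\ell}Z$. Conditional Jensen and the I-MMSE identity [19] give, for independent $A$ and $B$,
$$0\preceq\Sigma_\ell(A)\preceq\Sigma_\ell(A+B)\preceq I,\qquad I_\ell(A)=\int_{-\infty}^\ell s_{\ell'}(A)\,d\ell'.\tag{5}$$

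We need two further rules. By data processing, $\delta(A|B+C)\le\delta(A|B)$. Together with $H(A+C)\le H(A+B+C)$, this gives
$$\delta(A|C)\le\delta(A|B)+\delta(B|C).\tag{6}$$
Next, for independent $B_1,B_2$ and *arbitrarily dependent* $A_1,A_2$,
$$\delta(A_1+A_2\,|\,B_1+B_2)\le\delta(A_1|B_1)+\delta(A_2|B_2)+\tfrac12\log2.\tag{7}$$
To see this, add the conditionally independent observations $A_k+B_k+e^{-\ell_0}Z_k$, for $k=1,2$. Their sum has twice the noise variance. By (5), this changes $\delta$ by at most $\frac12\log2$.

#### Step 1: Every triple is tight

Let users $1,2,3$ be a triple, in any order, and let $X_1'$ be the signal of the twin of user 1. Write $X_{23}=X_2+X_3$ and $X_{123}=X_1+X_{23}$.

Fano's inequality and data processing give $r_i\le\delta(X_i|B)+O(1)$ whenever $B$ is a sum of distinct signals heard by $i$, with arbitrary phases. Adding three such inequalities gives
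$$r_1+r_2+r_3\le H(X_{123})+O(1)\le\ell_0+O(1).$$
Every triple belongs to a partition of the users into triples. So (4) forces both $r_1+r_2+r_3$ and $H(X_{123})$ to equal $\ell_0+O(1)$.

Users 2 and 3 hear both twins. Hence, for $|\omega|=1$,
$$H(X_1+\omega X_1')\le\ell_0-r_2-r_3+O(1)\le r_1+O(1)\le H(X_1)+O(1).$$
It follows that $H(X_1)=r_1+O(1)$ and $\delta(\omega X_1'|X_1)=O(1)$. The same holds with the twins exchanged, so (6) gives $\delta(\omega X_1|X_1)=O(1)$.

Every $a\in[0,1]$ equals $\omega+\bar\omega$ for some $|\omega|=1$. By (7), $\delta(aX_1|X_1+\tilde X_1)=O(1)$. Also $H(X_1+\tilde X_1)\le H(X_1)+O(1)$, and therefore $\delta(aX_1|X_1)=O(1)$. One more use of (7) gives
$$\delta(aA|A)=O(1)\qquad\text{for }a\in[0,1],\ A\in\{X_1,X_2,X_3,X_{23}\}.\tag{8}$$

Finally, suppose that user 1 hears $j\notin\{2,3\}$. Then $H(X_j+X_{23})\le\ell_0-r_1+O(1)$, while $H(X_{23})\ge r_2+r_3-O(1)$. Thus
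$$\delta(X_j|X_{23})=O(1).\tag{9}$$

#### Step 2: Tightness holds at every scale

Let $0\le\ell\le\ell_0$ and $X=X_c$ for some $c\in\{1,2,3\}$. Put $B=e^{-\ell}\tilde X$. By (5),
$$H(X+B)-H(B)\ge I_\ell(X+B)-I_\ell(B)\ge I_\ell(X)-\tfrac12\log2.$$
Since $H(B)=I_{\ell_0-\ell}(X)$, equation (8) implies
$$I_\ell(X_c)+I_{\ell_0-\ell}(X_c)\le r_c+O(1).$$

The function $I_\ell$ is subadditive over independent summands, and has slope at most $1$ in $\ell$. So $\sum_cI_\ell(X_c)\ge I_\ell(X_{123})\ge\ell-O(1)$. Apply this lower bound at $\ell_0-\ell$ as well, and sum the previous display over $c$. The result is
$$\ell-O(1)\le I_\ell(X_1)+I_\ell(X_{23})\le\sum_cI_\ell(X_c)\le\ell+O(1).\tag{10}$$

Now reveal the three observations $X_c+e^{-\ell}Z_c$, with independent noises. The remaining error covariance of $X_{123}$ is $e^{-2\ell}\sum_c\Sigma_\ell(X_c)$. The Gaussian maximum entropy bound gives
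$$H(X_{123})\le\sum_cI_\ell(X_c)+\tfrac12\tau\log\Big(I+e^{2(\ell_0-\ell)}\sum_c\Sigma_\ell(X_c)\Big).$$
Together with (10), this yields
$$\tau\log\Big(e^{-2(\ell_0-\ell)}I+\sum_c\Sigma_\ell(X_c)\Big)\ge-O(1).\tag{11}$$

#### Step 3: At a typical scale, the matrices $\Sigma_\ell$ are projections

Choose $\ell$ uniformly in $[0,\ell_0]$. Call a quantity *negligible* if its expected absolute value tends to zero with increasing SNR.

(a) If $\delta(B|A)=O(1)$, then the positive matrix $\Sigma_\ell(A+B)-\Sigma_\ell(A)$ has expected normalized trace $O(1/\ell_0)$. This follows from (5).

(b) Let $A$ be as in (8), and let $\sigma\ge0$. We have
$$s_{\ell-\sigma}(A)=s_\ell(e^{-\sigma}\tilde A)\le s_\ell(A+e^{-\sigma}\tilde A).$$
By (a), the positive part of $s_{\ell-\sigma}(A)-s_\ell(A)$ has mean $O(1/\ell_0)$. The mean of the difference itself is at most $\sigma/\ell_0$ in absolute value. Hence
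$$\mathbb E|s_{\ell-\sigma}(A)-s_\ell(A)|=O\big((1+\sigma)/\ell_0\big).$$

(c) Put $w=\sqrt{\ell_0}$. By (b), $s_\ell(A)$ differs negligibly from $(I_\ell(A)-I_{\ell-w}(A))/w$. By (10), both $\sum_cs_\ell(X_c)-1$ and $s_\ell(X_1)+s_\ell(X_{23})-1$ are therefore negligible.

(d) The quantity $\tau(\Sigma_\ell(X_c)-\Sigma_\ell(X_c)^2)$ is negligible. This follows from (a), (b) and the next lemma, since dividing a vector by $\sqrt2$ only shifts $\ell$ by $\frac12\log2$.

**Lemma B.1.** *Let $B=(A+\tilde A)/\sqrt2$. Put $\eta_0=s_\ell(B)-s_\ell(A)$ and $\eta_1=s_\ell(B)-s_\ell(A/\sqrt2)$. Then*
$$\tau\big(\Sigma_\ell(A)-\Sigma_\ell(A)^2\big)\le24(\eta_0+\eta_1).$$

*Proof.* Rescale so that $\ell=0$, and write $\|\xi\|^2=\mathbb E|\xi|^2/n$. Let $J=I-\Sigma_0(A)$ and $\varphi(y)=\mathbb E[Z_1\mid A+Z_1=y]$. Define
$$Z=\frac{Z_1+Z_2}{\sqrt2},\qquad\xi=\frac{\varphi(A+Z_1)+\varphi(\tilde A+Z_2)}{\sqrt2}.$$
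Let $\chi,\chi_1,\chi_2$ be the conditional expectations of $Z$ given $B+Z$, given $A/\sqrt2+Z$, and given $\tilde A/\sqrt2+Z$, respectively.

Each of $\xi,\chi_1,\chi_2$ has conditional expectation $\chi$ given $B+Z$. So $\|\xi-\chi\|^2=\eta_0$ and $\|\chi_k-\chi\|^2=\eta_1$. Since $\chi_1,\chi_2$ are i.i.d. given $Z$,
$$\|\chi_1-\mathbb E[\chi_1|Z]\|^2=\tfrac12\|\chi_1-\chi_2\|^2\le2\eta_1.$$
The triangle inequality now gives $\|\xi-\mathbb E[\xi|Z]\|^2\le12(\eta_0+\eta_1)$.

Expand $z\mapsto\mathbb E\,\varphi(A+z)$ in Hermite polynomials, and let $w_k$ be the squared norm of its part of degree $k$. Then $w_0=0$ and $\sum_kw_k\le\tau(J)=\|\xi\|^2$. Also $w_1=\tau(J^2)$, because $\mathbb E[\varphi(A+Z_1)Z_1^T]=J$.

Conditioning on $Z$ multiplies degree $k$ by $2^{-k/2}$. Therefore
$$\|\mathbb E[\xi|Z]\|^2=\sum_k2^{1-k}w_k\le\tfrac12\tau(J+J^2).$$
So $\|\xi-\mathbb E[\xi|Z]\|^2\ge\frac12\tau(J-J^2)$. Finally, $J-J^2=\Sigma_0-\Sigma_0^2$. ∎

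#### Step 4: Passing to the limit

There are finitely many negligible quantities. Choose one scale $\ell$ for each SNR so that they all tend to zero and $\ell_0-\ell\to\infty$.

By (d), the matrices $\Sigma_\ell(X_i)$ define projections $p_i$ in an ultraproduct $\mathcal N$. For a triple, put $R=p_1+p_2+p_3$. By (c), $\tau(R)=1$. By (11), $\tau\log(\epsilon+R)$ is bounded below uniformly in $\epsilon>0$. So $R$ is invertible in $\mathcal A$.

The $3\times3$ matrix $[p_cR^{-1}p_d]$ is a projection dominated by $\mathrm{diag}(p_1,p_2,p_3)$, and the two have the same trace. They are therefore equal. Hence the elements $e_c=p_cR^{-1}\in\mathcal A$ are idempotents with sum $1$, and $e_cp_d=0$ for $c\ne d$.

Let $\pi$ be the limit of $\Sigma_\ell(X_{23})$. It is a positive contraction, and by (c) its trace is $1-\tau(p_1)$. By (5), (9) and (a), it dominates $p_j$ for every $j$ heard by user 1. It therefore acts as the identity on the range of each such $p_j$, so their join has trace at most $1-\tau(p_1)$.

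But $p_2\vee p_3$ already has at least this trace, since $R$ is injective. Thus $p_j\le p_2\vee p_3$, and $e_1p_j=0$.

Fix one triple in each frame and discard the other users. We now have idempotents in $\mathcal A$ that sum to $1$ on each frame, with $e_ie_j=0$ whenever $i$ hears $j$.

#### Step 5: Coordinates

Suppose $j$ has the same label as user 1 of a triple. Then users 2 and 3 hear $j$, so $e_j=e_1e_j$. By symmetry, the right ideal $e_j\mathcal A$ depends only on the label $a$. Call it $\mathcal V(a)$. Each frame gives a direct sum decomposition of $\mathcal A$. Each incidence "$a$ on $bc$" gives $\mathcal V(a)\subseteq\mathcal V(b)+\mathcal V(c)$.

Conjugate everything by $R^{-1/2}$, where $R$ belongs to the frame $(O_1,O_2,O_3)$. The idempotents of that frame become orthogonal projections $q_1,q_2,q_3$.

Any right ideal complementary to $(q_2+q_3)\mathcal A$ has the form $(q_1+g)\mathcal A$, with $g\in(q_2+q_3)\mathcal Aq_1$. To find $q_1+g$, decompose $q_1$ along the direct sum. The same holds with the indices permuted.

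In particular, $\mathcal V(A_1)$ is the graph of an element of $q_2\mathcal Aq_1$, and $\mathcal V(B_1)$ is the graph of an element of $q_3\mathcal Aq_2$. The two extra frames say that these elements are invertible. Their polar parts identify $\mathcal A$ with the $3\times3$ matrices over $q_1\mathcal Aq_1$. A further diagonal conjugation makes both elements equal to $1$.

The ideals of $A_x,B_x,C_x$ are now generated by columns $(1,\alpha_x,0)$, $(0,1,\beta_x)$ and $(1,0,\gamma_x)$, where $\alpha_1=\beta_1=1$ and $\gamma_0=0$.

Consider an equation $z'=z-yx$. The two incidences of $G$ force its column to be $(1,\alpha_x,\gamma_z)$. The incidence of $C_{z'}$ then gives
$$\gamma_{z'}=\gamma_z-\beta_y\alpha_x .$$
The equations added at the start give $\alpha_x=\beta_x=\gamma_x$. So $x\mapsto\gamma_x$ is a log-integrable solution of $\mathcal E$. ∎

### B.2 Proof of Theorem 4.4

Express invertibility in (1) by adding variables for $t^{-1}$ and $u^{-1}$. The matrices of Section 1.1.1 give an $(r_N,1/N)$-solution for every $N$, with $r_N$ finite. By Theorem 4.3, the symmetric DoF is $1/3$.

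The index coding capacity is at least the DoF [1]. It is at most $1/3$, because the users of a triple have none of each other's messages as side information.

In a log-integrable solution, $\operatorname{Det}t$ and $\operatorname{Det}u$ would be positive and finite, with $\operatorname{Det}t\operatorname{Det}u=2\operatorname{Det}u\operatorname{Det}t$. This is impossible, so Part 2 of Theorem 4.3 applies. ∎

### B.3 Proof of Theorem 4.5

#### Distortion

In this section $P,Q$ denote positive invertible elements of $\mathcal A$, or of a matrix algebra over it. Write $\operatorname{ld}P=\tau(\log P)$ and $g\cdot P=gPg^*$. Define
$$d(P|Q)=\operatorname{ld}(P+Q)-\operatorname{ld}Q,\qquad S(P,Q)=\operatorname{ld}\tfrac{P+Q}2-\tfrac12(\operatorname{ld}P+\operatorname{ld}Q).$$
Both are finite, and both are unchanged when an invertible $g$ acts on the two arguments. Both are nonnegative, with $S(1,P)=\tau\log\cosh(\frac12\log P)$.

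The function $d(P|Q)=\operatorname{ld}(1+P^{1/2}Q^{-1}P^{1/2})$ decreases in $Q$. As in (6), it satisfies the triangle inequality. Hence
$$S(P,P')\le S(P,Q)+S(Q,P')+\log2.\tag{12}$$

For a tuple $v=(v_1,\dots,v_k)$ of invertible elements, define the *distortion*
$$\Phi(v)=\inf_{P,Q}\ \frac1k\sum_iS(Q,\,v_i\cdot P).$$
It is finite and invariant under similarity, and $\Phi(I_D\otimes v)\le\Phi(v)$. Let $v^L$ denote the tuple of all $k^L$ words of length $L$.

#### Powering

**Lemma B.2.** *If $L=m^2$ for a positive integer $m$, then $\Phi(v)\le20\,(\Phi(v^L)+1)/m$.*

*Proof.* We begin with a submodularity inequality. Given $Q,Q'$, put
$$Q_+=\tfrac12(Q+Q'),\qquad Y=\tfrac12(Q-Q'),\qquad Q_-=QQ_+^{-1}Q'=Q_+-YQ_+^{-1}Y.$$
Thus $Q_+$ and $Q_-$ are the arithmetic and harmonic means, and $\operatorname{ld}Q_++\operatorname{ld}Q_-=\operatorname{ld}Q+\operatorname{ld}Q'$. The harmonic mean of $Q+P$ and $Q'+P$ is $Q_++P-Y(Q_++P)^{-1}Y$, which dominates $Q_-+P$. Therefore
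$$\operatorname{ld}(Q_++P)+\operatorname{ld}(Q_-+P)\le\operatorname{ld}(Q+P)+\operatorname{ld}(Q'+P).\tag{13}$$

Fix $P_0,Q_0$. Let $\mu_j$ be the law of $w\cdot P_0$, for a uniformly random word $w$ of length $j$. Put $\Gamma=2\,\mathbb E_{P\sim\mu_L}S(Q_0,P)+2$. For $\theta\in[\frac14,\frac34]$, define
$$F^\mu_\theta(Q)=\mathbb E_{P\sim\mu}\big[\operatorname{ld}(Q+P)-\theta\operatorname{ld}Q-(1-\theta)\operatorname{ld}P\big],\qquad f_j(\theta)=\inf_QF^{\mu_j}_\theta(Q).$$
A minimizer plays the role of a $\theta$-quantile of $\mu$.

The integrand equals $\theta\,d(P|Q)+(1-\theta)\,d(Q|P)$, so it is nonnegative and invariant. Since $\mu_{j+1}$ is the average of the laws $v_i\cdot\mu_j$, we have
$$0\le f_0\le f_1\le\dots\le f_L<\Gamma.$$

Choose $Q_{j,\theta}$ within $\epsilon$ of the infimum, with $\epsilon$ small. Put $b_{j,\theta}=\operatorname{ld}Q_{j,\theta}-\mathbb E_{\mu_j}\operatorname{ld}P$. Since $\operatorname{ld}(Q+P)\ge\max(\operatorname{ld}Q,\operatorname{ld}P)$, we have $|b_{j,\theta}|\le4\Gamma$.

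Let $\eta=1/(2m)$, and take
$$\mu=v_i\cdot\mu_j,\qquad Q=Q_{j+1,\theta},\qquad Q'=v_i\cdot Q_{j,\theta+\eta}.$$
By (13),
$$F^\mu_\theta(Q)+F^\mu_{\theta+\eta}(Q')\ \ge\ F^\mu_\theta(Q_-)+F^\mu_{\theta+\eta}(Q_+)+\eta\,(\operatorname{ld}Q_+-\operatorname{ld}Q').$$
Since $Q'$ nearly minimizes $F^\mu_{\theta+\eta}$, it follows that
$$\eta\,(\operatorname{ld}Q_+-\operatorname{ld}Q')\le F^\mu_\theta(Q)-f_j(\theta)+\epsilon.$$
Now $S(Q,Q')=(\operatorname{ld}Q_+-\operatorname{ld}Q')+\frac12(\operatorname{ld}Q'-\operatorname{ld}Q)$. Averaging over $i$ gives
$$\Phi(v)\le2m\big(f_{j+1}(\theta)-f_j(\theta)+2\epsilon\big)+\tfrac12\big(b_{j,\theta+\eta}-b_{j+1,\theta}\big).$$

Average this over $0\le j<L$ and the $m$ values $\theta=\frac14,\frac14+\eta,\dots,\frac34-\eta$. The $f$ terms telescope, and all but at most $2(L+m)$ of the $b$ terms cancel. Letting $\epsilon\to0$,
$$\Phi(v)\le\frac{2m\Gamma}L+\frac{4\Gamma(L+m)}{Lm}\le\frac{10\Gamma}m .$$
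Finally, take the infimum over $P_0,Q_0$. ∎

#### Degree reduction

Let $D=p^2+p+1$, with $p$ prime. The group $SL_3(\mathbb Z)$ acts 2-transitively on the $D$ points of the projective plane over $\mathbb F_p$. Let $\Pi_1,\dots,\Pi_6$ be the permutation matrices of its six elementary generators. Let $\Pi_7$ be a diagonal matrix of signs, as balanced as possible.

For $X\in M_D(\mathcal N)$, let $\mathsf EX=I_D\otimes\frac1D\sum_jX_{jj}$. We claim that, for an absolute constant $\gamma$,
$$\|X-\mathsf EX\|_2^2\le\gamma\sum_{i=1}^7\|X-\Pi_iX\Pi_i^*\|_2^2.\tag{14}$$

The group $SL_3(\mathbb Z)$ has property (T) [20]. That is, in any unitary representation, the distance from a vector to the invariant vectors is at most an absolute constant times its largest displacement under the generators. So the first six terms of (14) control the distance from $X$ to a matrix $X'$ with constant diagonal entries and constant off-diagonal entries.

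Conjugation by $\Pi_7$ negates at least half of the off-diagonal entries. So the off-diagonal part of $X'$ has $2$-norm at most $\|X-\Pi_7X\Pi_7\|_2+2\|X-X'\|_2$. This proves (14).

**Lemma B.3.** *There is an absolute constant $c_0$ with the following property. For invertible $w_1,\dots,w_D\in\mathcal A$, put $W=\mathrm{diag}(w_1,\dots,w_D)$ and $\mathcal Z=(1,\Pi_1,\dots,\Pi_7,W)$. Then some positive invertible $P_0\in\mathcal A$ satisfies*
$$\frac1D\sum_jS(P_0,w_j\cdot P_0)\le c_0\,(\Phi(\mathcal Z)+1).$$

*Proof.* We first show that for each positive invertible $P\in M_D(\mathcal A)$ there is a $P_0$ with
$$S(P,I_D\otimes P_0)\le c\,\Big(1+\sum_iS(P,\Pi_i\cdot P)\Big),\tag{15}$$
where $c$ is absolute.

Suppose first that $P$ is a finite matrix. The left side tends to infinity as $P_0$ leaves compact subsets of the positive definite cone, so it has a minimizer. The minimizer satisfies
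$$\mathsf E\big[(P+I_D\otimes P_0)^{-1}\big]=I_D\otimes(2P_0)^{-1}.\tag{16}$$
By invariance we may assume that $P_0=1$.

Put $X_\lambda=P(P+\lambda)^{-1}$. For $\lambda\ge1$, equation (16) gives $0\preceq\mathsf EX_\lambda\preceq\frac12$. Hence
$$\|X_\lambda-\mathsf EX_\lambda\|_2^2\ge\tfrac12\tau(X_\lambda)-\tau\big(X_\lambda(1-X_\lambda)\big).$$
For $\lambda\le1$, the same inequality holds with $1-X_\lambda$ in place of $X_\lambda$. Integrating,
$$\int_0^\infty\|X_\lambda-\mathsf EX_\lambda\|_2^2\,\frac{d\lambda}\lambda\ \ge\ \tfrac12\tau\log\frac{(1+P)^2}P-1\ \ge\ S(P,1)-1.$$

Let $P'=\Pi_i\cdot P$. Define $X'_\lambda$ and $X''_\lambda$ in the same way from $P'$ and $P+P'$. Operator monotonicity gives $X''_\lambda\succeq X_\lambda$ and $X''_\lambda\succeq X'_\lambda$. So
$$\|X_\lambda-X'_\lambda\|_2^2\le\tau|X_\lambda-X'_\lambda|\le\tau(2X''_\lambda-X_\lambda-X'_\lambda).$$
The integral of the right side against $d\lambda/\lambda$ is $2S(P,P')+2\log2$. Integrating (14) therefore proves (15) for matrices.

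If $P$ has spectrum in $[1/r,r]$, then (16) shows that $P_0$ does too. So (15) passes to elements $P\in M_D(\mathcal N)$ with bounded inverse.

For general $P$, truncate the spectrum to $[1/r,r]$. By dominated convergence, the divergence between $P$ and its truncation tends to zero as $r\to\infty$. Then (12) gives (15), with a larger absolute constant.

Now choose $P,Q$ for which each of the nine terms defining $\Phi(\mathcal Z)$ is at most $9\Phi(\mathcal Z)+1$. By (12), all the divergences $S(P,\Pi_i\cdot P)$ and $S(P,W\cdot P)$ are $O(\Phi(\mathcal Z)+1)$. By (15) and (12), so is $S(I_D\otimes P_0,\,W\cdot(I_D\otimes P_0))$. This last divergence is the average in the lemma. ∎

#### The system $\mathcal E_M$

Take the game of Theorem A.1, and introduce variables $E_{x,a}$ subject to (3). Let $\rho$ be the tuple consisting of $1$ and all the elements $1-2E_{x,a}$. Let $\kappa$ be its length. Introduce a tuple $u=(u_1,\dots,u_9)$, together with variables for the inverses.

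Let $m\ge80c_0$ be an integer, to be fixed below, and put $L=m^2$. Choose $D=p^2+p+1\ge4\max(9^L,\kappa^L)$. Form a list $w_1,\dots,w_D$ as follows.

- Each word of $u^L$ occurs $\lceil D/(4\cdot9^L)\rceil$ times.
- Each word of $\rho^L$ occurs $\lceil D/(4\kappa^L)\rceil$ times.
- The remaining entries equal $1$.

Let $\mathcal Z(u,\rho)$ be the resulting 9-tuple from Lemma B.3. Introduce $D\times D$ matrices $t,t'$ of variables, with $tt'=t't=I_D$. Finally, impose
$$t\,(I_D\otimes u_i)=\mathcal Z_i(u,\rho)\,t,\qquad i=1,\dots,9.\tag{17}$$

#### If $M$ halts

Take orthogonal projections satisfying (3) on $\mathbb C^{N_0}$. Then $\rho$ is a tuple of unitaries. Define unitary tuples of dimension $D^jN_0$ by
$$\rho^{(j)}=I_{D^j}\otimes\rho,\qquad u^{(0)}=(I,\dots,I),\qquad u^{(j+1)}=\mathcal Z(u^{(j)},\rho^{(j)}).$$

Fix $\nu\ge1$. Assign to $(u,\rho)$ the direct sum, over $0\le j<\nu$, of $D^{\nu-j}$ copies of $(u^{(j)},\rho^{(j)})$. Equations (3) continue to hold. Up to permutations of the coordinates,
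$$I_D\otimes u\cong\bigoplus_{j=0}^{\nu-1}I_{D^{\nu+1-j}}\otimes u^{(j)},\qquad\mathcal Z(u,\rho)\cong\bigoplus_{j=1}^{\nu}I_{D^{\nu+1-j}}\otimes u^{(j)}.$$

All these summands have the same dimension. Let $t$ be the permutation matrix that matches the common summands and sends summand $0$ to summand $\nu$. Then (17) holds on all but one summand. So each of its entries has relative rank error at most $D/\nu$. All other equations hold exactly.

It remains to bound the intermediate results. Each $\mathcal Z_i$ has only one nonzero entry in each row. Up to sign, every intermediate result is therefore one of the following: a product of contractions, a projection, a reflection, or a block of $t\Lambda t^*$ or $t^*\Lambda t$ for a coordinate projection $\Lambda$. All have norm at most $1$. This gives a $(1,D/\nu)$-solution for every $\nu$.

#### If $M$ does not halt

Suppose there is a log-integrable solution. Lemma B.3, equation (17) and Lemma B.2 give, in turn,
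$$\Phi(u^L)+\Phi(\rho^L)\le4c_0\big(\Phi(\mathcal Z)+1\big)\le4c_0\big(\Phi(u)+1\big)\le\Phi(u^L)+1+4c_0 .$$
Since $\Phi(u^L)$ is finite, it cancels. A second use of Lemma B.2 yields
$$\Phi(\rho)\le20\,(4c_0+2)/m.$$

Let $\theta\in(0,\frac12)$, and choose $m>20\kappa(4c_0+2)/\theta^3$. Then there are $P,Q$ with $S(Q,\rho_i\cdot P)\le\theta^3$ for all $i$. After conjugating the solution, we may assume that $Q=1$.

Write $X\approx Y$ if $X-Y$ is the sum of an operator of norm $O(\theta)$ and an operator whose support projection has trace $O(\theta)$. The implied constants depend only on the number of answers in the game, and do so computably. This relation is preserved by sums and adjoints. It is also preserved by products of elements that are $\approx$ to contractions.

If $S(1,P')\le\theta^3$, then $P'$ has spectral mass $O(\theta)$ outside $[1-\theta,1+\theta]$. So $P'^{\pm1/2}\approx1$. Apply this to $P$, which corresponds to the entry $1$ of $\rho$, and to each $\rho_iP\rho_i^*$. The polar decomposition of $\rho_iP^{1/2}$ then shows that $\rho_i\approx v_i$ for a unitary $v_i$.

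Since $\rho_i^2=1$, we have $v_i\approx v_i^*$. So each $E_{x,a}$ is $\approx$ to a positive contraction $F_{x,a}=(2-v_i-v_i^*)/4$.

Put $G_x=\max(1,\sum_aF_{x,a})$, so that $G_x^{-1/2}\approx1$. The positive operators $G_x^{-1/2}F_{x,a}G_x^{-1/2}$ have sum at most $1$. Add the remainder to one of them. This gives measurements $\hat F_{x,a}\approx E_{x,a}$ in $\mathcal N$. By (3),
$$\tau(\hat F_{x,a}\hat F_{y,b})=O(\theta)\qquad\text{for forbidden }(x,a,y,b).$$

Lift these measurements to matrices, normalizing the lifts in the same way. Let the two players share a maximally entangled state, and use the lifts and their transposes. Their answer probabilities converge to $\tau(\hat F_{x,a}\hat F_{y,b})$ along the ultrafilter. They therefore win with probability $1-O(\theta)$.

For a sufficiently small $\theta$, computable from the game, this contradicts Theorem A.1. That choice of $\theta$ fixes $m$ and completes the construction. ∎

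### B.4 Proofs of Theorem 4.1 and Corollary 4.2

Let $\mathcal T_M$ be the topology that Theorem 4.3 assigns to $\mathcal E_M$. If $M$ halts, apply Part 1 with $r=1$ and let $\epsilon\to0$. Otherwise apply Part 2. This proves Theorem 4.1.

Now let $\overline C$ be a computable outer bound. Consider the set of machines $M$ such that
$$\overline C(\mathcal T_M,\mathrm{SNR})<\tfrac13\log(1+\mathrm{SNR}/64)\qquad\text{for some positive integer SNR}.$$
This set is recursively enumerable. By Theorem 4.1, it contains no halting machine. The non-halting machines are not recursively enumerable, so the set omits one of them.

For that machine, $\overline C\ge\frac13\log(1+\mathrm{SNR}/64)$ at every integer SNR, while $\frac13\log\mathrm{SNR}-C_{\rm sym}\to\infty$. Hence $\overline C-C_{\rm sym}\to\infty$.

If an algorithm approximated $C_{\rm sym}$ within a computable gap $g(\mathcal T)$, adding $g(\mathcal T)$ to its output would give a computable outer bound within $2g(\mathcal T)$ of capacity. We have just excluded this. The argument for $C_\Sigma/K$ is identical. ∎
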